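# Lower bounds on the convergence rate of a nonmonotone hybrid conjugate gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how slowly the nonmonotone hybrid conjugate gradient method of Li and Yang can converge on strongly convex functions with Lipschitz gradient, when its averaging weights are bounded away from one. The parameters of the method satisfy $\mu\le\mu^*=(\lambda-\sigma)/(1-\sigma)$.

Let $\mu=\lambda=1$, let the Wolfe constants satisfy $2\rho<\sigma$, and let the weights also be bounded away from zero. Then admissible steps can make the function values converge arbitrarily slowly on every strictly convex quadratic, from every nonstationary point whose gradient is not an eigenvector. If the final slope of step $k$ is limited to $B_k$ times the absolute initial slope, with $B_k$ nondecreasing, we find the logarithm of the worst-case error up to a constant factor. For $B_k=k^\gamma$, a polynomial rate is guaranteed exactly when $\gamma\le1/2$.

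For $\mu=\mu^*<1$, a modulus of continuity of the Hessian at the solution guarantees linear convergence exactly when it satisfies Dini's condition. For $\mu<\mu^*$, convergence is always linear.

**Keywords:** unconstrained optimization; hybrid conjugate gradient method; nonmonotone Wolfe line search; convergence rate; lower bound

## 1 Introduction

Consider the problem
$$\min_{x\in R^n}f(x),\tag{1}$$
where $f$ has gradient $g$. Write $f_k=f(x_k)$ and $g_k=g(x_k)$. A conjugate gradient method for (1) sets $x_{k+1}=x_k+\alpha_kd_k$, with $d_0=-g_0$ and $d_{k+1}=-g_{k+1}+\beta_{k+1}d_k$. The hybrid parameter of Lu *et al.* [1] is
$$\beta_{k+1}=\begin{cases}\dfrac{s_k\|g_{k+1}\|^2}{d_k^T(g_{k+1}-g_k)},&|s_k|\le\mu,\\[3mm]\dfrac{\mu\|g_{k+1}\|^2}{d_k^Tg_{k+1}-\lambda d_k^Tg_k},&|s_k|>\mu,\end{cases}\qquad s_k=1-\frac{g_{k+1}^Td_k}{\|g_{k+1}\|^2},\tag{2}$$
where $\sigma<\lambda\le1$ and $0<\mu\le\mu^*:=(\lambda-\sigma)/(1-\sigma)$. When $\mu=\lambda=1$, the second formula is that of Dai and Yuan [2].

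Nonmonotone line searches go back to Grippo *et al.* [3]. The version of Zhang and Hager [4] starts from $Q_0=1$, $C_0=f_0$ and forms
$$Q_{k+1}=\zeta_kQ_k+1,\qquad C_{k+1}=\frac{\zeta_kQ_kC_k+f_{k+1}}{Q_{k+1}}.\tag{3}$$
With $0<\rho<\sigma<1$, it accepts a stepsize if
$$f_{k+1}\le C_k+\rho\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k.\tag{4}$$

Li and Yang [5] combined (2) with (4) and proved global convergence for $\zeta_k\le\zeta_{\max}<1$. Their Theorem 3.1 asserts linear convergence on uniformly convex $C^2$ functions, under the strong Wolfe condition with $\sigma<\lambda/(1+\mu)$ and bounded stepsizes. Its proof also uses
$$\sup_k\|d_k\|/\|g_k\|<\infty.\tag{5}$$
This is a hypothesis of their Lemma 3.2, but it is neither listed in the theorem nor verified for the method. The rate results in [4, 6] for this line search likewise assume (5).

The classical lower bounds concern exact line searches. Crowder and Wolfe [7] and Powell [8] showed that a wrong initial direction can reduce finite termination on a quadratic to linear convergence. Powell [9] observed that a Fletcher–Reeves direction nearly orthogonal to the gradient can stay so, and we use this effect below. Dai and Yuan [10] gave a quadratic example of nonconvergence outside the admissible range of a related family. Das Gupta *et al.* [11] obtained worst-case bounds for the Fletcher–Reeves and Polak–Ribière methods with exact searches on strongly convex functions.

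Our purpose is to find what rate (2)–(4) has, inside its admissible range, when (5) is not assumed. To interpolate between the weak and strong Wolfe conditions, we also consider the test
$$g_{k+1}^Td_k\le B_k|g_k^Td_k|,\qquad 0\le B_0\le B_1\le\cdots<\infty.\tag{6}$$
Define
$$t_0=1,\qquad t_{j+1}=2t_j+\lceil B_{t_j}^2\rceil,\qquad N(k)=j\ \text{ for } k\in I_j:=\{t_j,\dots,t_{j+1}-1\}.\tag{7}$$
For strongly convex $f$ with Lipschitz gradient and $\zeta_{\max}<1$, there are three cases.

- **$\mu=\lambda=1$.** Assume $2\rho<\sigma$ and $\inf_k\zeta_k>0$. Without (6), the values $f_k$ have no guaranteed rate, even on a fixed quadratic (Theorem 3.1). With (6), the worst case of $\sup_{i\ge k}f_i-\min f$ is $\exp(-\Theta(N(k)))$ (Theorems 2.2 and 3.2).
- **$\mu=\mu^*<1$.** A modulus of continuity $\omega$ of the Hessian at the solution guarantees linear convergence if and only if $\int_0^1\omega(r)\,dr/r<\infty$ (Theorems 4.1 and 4.2).
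- **$\mu<\mu^*$.** Condition (5) is automatic, and (4) alone gives linear convergence (Theorem 2.1).

In particular, [5, Theorem 3.1] is false without (5) when $\mu=\mu^*$. Our lower bounds range over all admissible stepsizes and do not describe a particular line search code. They concern the current iterate: the best value found so far always converges at least polynomially.

Section 2 contains the upper bounds, Section 3 the examples on quadratics, and Section 4 the results on the Hessian.

## 2 The algorithm and upper bounds on the error

We restate the method of [5] with zero stopping tolerance.

**Algorithm 1**

Step 1. Choose $x_0$ and put $d_0=-g_0$, $C_0=f_0$, $Q_0=1$, $k=0$.

Step 2. Stop if $g_k=0$. Otherwise take any $\alpha_k>0$ satisfying (4) and put $x_{k+1}=x_k+\alpha_kd_k$.

Step 3. Form $d_{k+1}$ from (2), update (3), increase $k$ by one and return to Step 2.

A *run* is an infinite sequence generated in this way.

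**Assumption 1** The function $f$ is $m$-strongly convex with $L$-Lipschitz gradient, and $0\le\zeta_k\le\zeta_{\max}<1$.

We translate so that the solution is $0$ and $f(0)=0$. Then $2mf\le\|g\|^2\le2Lf$ and $m\|x\|\le\|g(x)\|$. Put $\kappa=L/m$ and $q=1-\zeta_{\max}$. The letters $c,K$ denote positive constants, independent of the iteration index, that may change from line to line. We write $u\asymp v$ for $cv\le u\le Kv$.

Following Dai and Yuan [2, 10], we normalize the direction by its slope:
$$p_k=\frac{d_k}{|g_k^Td_k|},\quad P_k=\|p_k\|,\quad a_k=\alpha_k|g_k^Td_k|,\quad l_k=-g_{k+1}^Tp_k,\quad T_k=P_k\|g_k\|.$$
Thus $x_{k+1}=x_k+a_kp_k$. For a descent direction, $T_k\ge1$ is the secant of the angle between $d_k$ and $-g_k$, and (4) becomes
$$f_{k+1}\le C_k-\rho a_k,\qquad l_k\le\sigma.\tag{8}$$
Condition (6) reads $l_k\ge-B_k$. Put $l_k^-=\max\{-l_k,0\}$, and let $v_k=p_k+l_kg_{k+1}/\|g_{k+1}\|^2$ be the component of $p_k$ orthogonal to $g_{k+1}$.

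**Lemma 2.1** *Every $d_k$ is a descent direction, $|g_k^Td_k|\le K\|g_k\|^2$, and*
$$p_{k+1}=\xi_kv_k-\frac{g_{k+1}}{\|g_{k+1}\|^2},\qquad \xi_k=\begin{cases}\dfrac{s_k}{1-(1-s_k)l_k},&|s_k|\le\mu,\\[3mm]\xi(l_k),&|s_k|>\mu,\end{cases}\tag{9}$$
*where $\xi(l)=\mu/(\lambda-(1-\mu)l)$. Moreover, $|\xi_k|\le\xi(l_k)\le\xi(\sigma)\le1$, and $\xi(\sigma)=1$ if and only if $\mu=\mu^*$.*

*Proof* Suppose $g_k^Td_k<0$. Then $d_{k+1}=-g_{k+1}+h\|g_{k+1}\|^2p_k$, with $h=s_k/(1-l_k)$ in the first case of (2) and $h=\mu/(\lambda-l_k)$ in the second. We have
$$-g_{k+1}^Td_{k+1}=(1+hl_k)\|g_{k+1}\|^2,\qquad s_k=1+\frac{l_k|g_k^Td_k|}{\|g_{k+1}\|^2}.\tag{10}$$
In the first case $s_k\le1$, so $l_k\le0$ and $1+hl_k=(1-(1-s_k)l_k)/(1-l_k)\in(0,2]$. In the second case $1+hl_k=(\lambda-(1-\mu)l_k)/(\lambda-l_k)\in(0,\lambda/(\lambda-\sigma)]$. This proves the first two claims by induction, and gives (9) with $\xi_k=h/(1+hl_k)$.

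In the first case $|\xi_k|\le\mu/(1+(1-\mu)|l_k|)\le\xi(l_k)$. Finally, $\xi$ is nondecreasing on $(-\infty,\sigma]$, and $\xi(\sigma)\le1$ is equivalent to $\mu(1-\sigma)\le\lambda-\sigma$, with the same case of equality. □

**Lemma 2.2** *Under Assumption 1, $f_{k+1}\le C_{k+1}\le C_k$. With $c_1=2q\rho(1-\sigma)/\kappa$,*
$$c_1\sum_{k=i}^jT_k^{-2}\le2\log\frac{C_{i-1}}{C_{j+1}}\qquad(1\le i\le j).\tag{11}$$

*Proof* The first claim follows from (3) and (8). Since $(g_{k+1}-g_k)^Tp_k=1-l_k$,
$$(1-l_k)/L\le a_kP_k^2\le(1-l_k)/m.\tag{12}$$
As $Q_{k+1}\le1/q$, we obtain
$$C_k-C_{k+1}\ge q(C_k-f_{k+1})\ge q\rho a_k\ge c_1f_k/T_k^2.\tag{13}$$
Because $c_1<q$, it follows that
$$C_{k-1}-C_{k+1}\ge q(C_{k-1}-f_k)+c_1f_k/T_k^2\ge c_1C_{k-1}/T_k^2.$$
Hence $c_1T_k^{-2}\le\log(C_{k-1}/C_{k+1})$, and summation gives (11). □

Call an index $k$ *low* if $f_k<C_k/2$. The index $0$ is not low. By (13),
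$$C_k\le(1-q/2)C_{k-1}\quad\text{for every low }k.\tag{14}$$

**Lemma 2.3** *Under Assumption 1, the numbers $Y_k=P_k^2f_k\asymp T_k^2$ satisfy*
$$Y_{k+1}\le\xi_k^2Y_k+\frac{1+(\xi_kl_k^-)^2}{2m}.\tag{15}$$
*Furthermore,*
$$T_k^2\le2\kappa\Big(k+1+\sum_{i<k,\ i\text{ low}}(l_i^-)^2\Big).\tag{16}$$

*Proof* By (9) and strong convexity,
$$P_{k+1}^2\le\xi_k^2P_k^2+\|g_{k+1}\|^{-2},\qquad f_{k+1}-f_k\le-a_kl_k-\frac m2a_k^2P_k^2\le\frac{(l_k^-)^2}{2mP_k^2}.\tag{17}$$
These give (15).

Now put $F_k=\min\{C_k,2f_k\}\ge f_k$. By (17), $P_{k+1}^2F_{k+1}\le P_k^2F_{k+1}+1/m$. If $k$ is not low, then $F_{k+1}\le C_k=F_k$. If $k$ is low, then $F_{k+1}-F_k\le2(f_{k+1}-f_k)\le(l_k^-)^2/(mP_k^2)$. Summing, and using $P_0^2F_0\le1/m$ and $T_k^2\le2LP_k^2F_k$, we get (16). □

**Theorem 2.1** *Under Assumption 1, every run has the following properties.*

(i) *If $\mu<\mu^*$, then (5) holds and $C_k\le Kf_0e^{-ck}$.*

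(ii) *If $\mu<1$, or if $\zeta_k\equiv0$, then $C_k\le Kf_0k^{-c}$.*

(iii) *In all cases, $\min_{i\le k}f_i\le Kf_0k^{-c}$.*

*Proof* If $\mu<1$, Lemma 2.1 gives $|\xi_k|l_k^-\le\mu/(1-\mu)$, so (15) becomes
$$Y_{k+1}\le\xi(l_k)^2Y_k+K.\tag{18}$$
If $\mu<\mu^*$, then $\xi(\sigma)<1$ and $T_k$ is bounded. Then (i) follows from (11) and $\|d_k\|\le KT_k\|g_k\|$.

In (ii) we have $T_k^2\le K(k+1)$. This follows from (18) if $\mu<1$. It follows from (16) if $\zeta_k\equiv0$, since then no index is low. Now apply (11).

For (iii), let $\varepsilon=\min_{i\le k}f_i/f_0$. We may assume $\varepsilon\ge k^{-1/2}$. By (17) and the monotonicity of $C_i$, we have $P_j^2C_j\le\sum_{i\le j}C_i/(2mf_i)$. By (14), the sum of $C_i$ over low indices is at most $2f_0/q$. Therefore $T_j^2\le2\kappa(j+1+\sqrt k/q)$ for $j\le k$, and (11) gives $\varepsilon\le C_k/f_0\le Kk^{-c}$. □

**Theorem 2.2** *Under Assumption 1, every run that satisfies (6) obeys*
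$$\sup_{i\ge k}f_i\le C_k\le f_0\exp\Big(-\frac{c_1}{32\kappa}N(k)\Big)\qquad(k\ge1).$$

*Proof* Let $N=N(k)$, and let $\nu$ be the number of low indices up to $k$. If $\nu\ge N/6$, then (14) gives $C_k\le f_0e^{-qN/12}$, which suffices.

Suppose $\nu<N/6$. For $0\le j<N$ put
$$z_j=\sum_{i<t_j,\ i\text{ low}}2^{N(i)+1-j}.$$
Then $\sum_jz_j\le2\nu$. So for at least $N-3\nu\ge N/2$ values of $j$, we have $z_j\le1$ and $I_j$ contains no low index. Fix such a $j$. Since $t_{r+1}\ge2t_r$ for all $r$, each low $i<t_j$ satisfies
$$B_i^2\le B_{t_{N(i)+1}}^2\le t_{N(i)+2}\le2^{N(i)+1-j}t_{j+1}.$$
By (16), $T_r^2\le4\kappa t_{j+1}$ for $r\in I_j$. As $|I_j|\ge t_{j+1}/2$, we get $\sum_{r\in I_j}T_r^{-2}\ge1/(8\kappa)$. Hence $\sum_{r=1}^{k-1}T_r^{-2}\ge N/(16\kappa)$, and (11) completes the proof. □

## 3 Slow convergence on quadratic functions

This section uses the following setting throughout.

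**Assumption 2** We have $\mu=\lambda=1$, $2\rho<\sigma$ and $0<\zeta_{\min}\le\zeta_k\le\zeta_{\max}<1$. The function is $f(x)=\frac12x^TAx$ with $A$ symmetric positive definite, and $x_0\ne0$ is not an eigenvector of $A$.

All iterates lie in the Krylov space of $x_0$. Restricting to it, we may assume that $n\ge2$ and that the eigenvalues of $A$ are simple. Let $m$ and $L$ be the extreme ones.

Any value $l_k<1$ specifies a step, with
$$a_k=\frac{1-l_k}{p_k^TAp_k},\qquad f_k-f_{k+1}=\frac{1+l_k}2a_k.\tag{19}$$
Steps with $2\rho-1\le l_k\le\sigma$ therefore decrease $f$ and satisfy (8). Call a step *short* if $0\le l_k\le\sigma$, and *exact* if $l_k=0$. By (9) and (10), a short step has $\xi_k=1$ and
$$p_{k+1}=p_k-(1-l_k)\frac{g_{k+1}}{\|g_{k+1}\|^2},\qquad|g_{k+1}^Td_{k+1}|=\frac{\|g_{k+1}\|^2}{1-l_k}.\tag{20}$$

The examples repeat one cycle. The iterate comes very close to the solution and then jumps back, as the nonmonotone test permits. This leaves $d_k$ almost orthogonal to $g_k$, and progress stalls. Eventually the first formula of (2) is used to restart the method.

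**Lemma 3.1** *Let $W_k=2f_kP_k^2+x_k^Tp_k$. Then*
$$\frac{T_k^2}L-\frac{T_k}m\le W_k\le\frac{2T_k^2}m,\qquad f_{k+1}\ge\Big(1-\frac\kappa{T_k^2}\Big)f_k.\tag{21}$$
*For a short step,*
$$W_{k+1}-W_k=l_k(1-l_k)D_k,\qquad D_k=\frac{g_{k+1}^TA^{-1}g_{k+1}}{\|g_{k+1}\|^2}-\frac{P_k^2}{p_k^TAp_k}.\tag{22}$$
*In particular, exact steps preserve $W_k$.*

*Proof* The bounds follow from $\|g_k\|^2/L\le2f_k\le\|g_k\|^2/m$, $|x_k^Tp_k|\le T_k/m$ and $f_k-f_{k+1}\le1/(2mP_k^2)$. By (20),
$$P_{k+1}^2=P_k^2+\frac{1-l_k^2}{\|g_{k+1}\|^2},\qquad x_{k+1}^Tp_{k+1}=x_k^Tp_k+a_kP_k^2-(1-l_k)\frac{x_{k+1}^Tg_{k+1}}{\|g_{k+1}\|^2}.\tag{23}$$
Substituting (19) and $x^Tg=2f=g^TA^{-1}g$ gives (22). □

For the linear conjugate gradient method $W_k\equiv0$, which is essentially an identity of Hestenes and Stiefel [12].

**Lemma 3.2** *There are a constant $T_*$ and a compact subset $\mathcal K$ of the ellipsoid $x^TAx=1$, containing no eigenvector, with the following property. If $T_k\ge T_*$, the iteration can be continued for at most $T_k$ steps to an index $r$ at which*
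$$d_r=-g_r,\qquad f_r\ge f_k/2,\qquad x_r/\sqrt{2f_r}\in\mathcal K.$$
*These steps satisfy $2\rho-1\le l_i\le\sigma$, and all but two are exact.*

*Proof* Rescale so that $2f_k=1$. Let $T=T_k$ be large, so that $P_k\asymp T$. While $\|p_i-p_k\|\le P_k/2$, a step with $-1\le l_i\le\sigma$ has length $O(T^{-1})$ and lowers $f$ by $O(T^{-2})$. A short step that ends with $f\ge1/4$ changes $p_i$ by $O(1)$. By induction, there is a constant $\eta\in(0,1/2)$ such that $\|p_i-p_k\|\le P_k/2$ and $2f_i=1-O(T^{-1})$ throughout any $\lfloor\eta T\rfloor+1$ short steps.

Consider $\lfloor\eta T\rfloor$ exact steps. Each advances at least $c/T$ in the direction of $p_k$, so the total displacement is at least a constant $c'>0$. The ellipsoid contains exactly $2n$ eigenvectors. Fix $\gamma<c'/2$ so small that the balls of radius $\gamma$ about them are at least $\gamma$ apart. The iterates cannot stay in one ball, and they cannot pass between balls in one step. Hence some $x_i$ lies outside all the balls. Stop the exact steps there.

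Next take $l_i=\sigma$, followed by a step with $l_{i+1}=l\in[2\rho-1,0]$. By (10) and (20),
$$s_{i+1}=1+\frac l{1-\sigma}\frac{\|g_{i+1}\|^2}{\|g_{i+2}\|^2}=1+\frac l{1-\sigma}\big(1+O(T^{-1})\big).$$
This is continuous in $l$ and equals $1$ at $l=0$. It is negative at $l=2\rho-1$, because $2\rho<\sigma$. Choose $l$ so that $s_{i+1}=0$. Then $\beta_{i+2}=0$ by (2).

Put $r=i+2$. The point $x_r/\sqrt{2f_r}$ is within $O(T^{-1})$ of $x_i$. So we may take for $\mathcal K$ the set of points of the ellipsoid at distance at least $\gamma/2$ from the $2n$ eigenvectors. □

Put $\theta=\zeta_{\min}/(1+\zeta_{\min})$. Since $Q_{k+1}\ge1+\zeta_{\min}$ and $f\ge0$, (3) gives $C_{k+1}\ge\theta C_k$.

**Lemma 3.3** *Suppose $d_r=-g_r$ and $x_r\neq0$ is not an eigenvector. Let $n'\in\{2,\dots,n\}$ be the dimension of its Krylov space. For every sufficiently large $B$, there are $n'+1$ admissible steps with $l_i\ge-B$, all but the last two exact, such that*
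$$f_{r+n'+1}\ge\theta^nf_r/4,\qquad T_{r+n'+1}\asymp B.$$
*The constants and the threshold for $B$ may depend on $x_r$. They are uniform if $n=2$ and $x_r/\sqrt{2f_r}\in\mathcal K$.*

*Proof* With exact steps, the method is the linear conjugate gradient method, which reaches $0$ in exactly $n'$ steps. Take $n'-1$ of them. Let $y\ne0$ be the point reached, $p$ its normalized direction, and $h=Ay$. Then $p$ is parallel to $y$. By (20), $p$ is not parallel to $h$, since the preceding direction is nonzero and orthogonal to $h$. Hence $h$ is not an eigenvector.

Take the short step with $l=\delta$, where $\delta>0$ is small. It ends at $\delta y$. By (20), the normalized direction there is $e_\delta/\delta$, where
$$e_\delta=\delta p-(1-\delta)\frac h{\|h\|^2}\to e:=-\frac h{\|h\|^2}\qquad(\delta\to0),$$
and $|g^Td|=\delta^2\|h\|^2/(1-\delta)$ at that point.

Define $\tau>0$ by $f(\tau e)=\theta^nf_r/2$, and take the last step with $a=\tau\delta$. It ends at $x_+=\delta y+\tau e_\delta\to\tau e$. The reference value for this step is at least $\theta^nf_r$, whereas $f(x_+)+\rho a\to\theta^nf_r/2$. Its slope parameter $l$ satisfies
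$$\delta l=-x_+^TAe_\delta\to-b,\qquad b:=\tau e^TAe>0.$$
So (8) holds for small $\delta$.

Let $\chi\in(0,\pi/2)$ be the angle between $e$ and $Ae$. By (10), the quantity $s$ of this step tends to $1$ from below, and
$$(1-s)|l|=\frac{l^2\delta^2\|h\|^2}{(1-\delta)\|Ax_+\|^2}\to\frac{(e^TAe)^2}{\|e\|^2\|Ae\|^2}=\cos^2\chi.$$
The first case of (9) applies, and its factor $\xi$ tends to $1/(1+\cos^2\chi)$. Also $\delta\|v\|\to\|e\|\sin\chi$. The new value of $T$ satisfies $T_+^2=1+\xi^2\|v\|^2\|Ax_+\|^2$, so
$$\delta T_+\to\frac{\tau\|Ae\|\,\|e\|\sin\chi}{1+\cos^2\chi}>0.$$
Choose $\delta=2b/B$.

If $n=2$, then $n'=2$ and $y$ depends continuously on $x_r$. After rescaling to $x_r\in\mathcal K$, all the limits above are uniform, and the positive ones are bounded above and away from zero by compactness. □

**Theorem 3.1** *Let Assumption 2 hold, and let $\varepsilon_k\to0$ be any positive sequence. There is a run from $x_0$ such that, for all $k$ outside a set of density zero, $f_k\ge\varepsilon_k$ and step $k$ is exact.*

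*Proof* Let $\Gamma=\theta^n/16$ and $r_0=0$. Suppose the iteration has reached an index $r_j$ at which $d_{r_j}=-g_{r_j}$, the point $x_{r_j}$ is not an eigenvector, and $f_{r_j}\ge\Gamma^jf_0$. Choose an integer $u_j\ge2(r_j+n+1)$ such that $\varepsilon_k\le\Gamma^{j+2}f_0$ for all $k\ge u_j$.

Apply Lemma 3.3, and then take exact steps up to the index $u_j$. These preserve $W_k$, so (21) gives $T_k\ge cB$ along them, with $c$ independent of $B$. If $B$ is large enough, (21) shows that together they lower $f$ by at most a factor $2$, and $T_{u_j}\ge T_*$. Lemma 3.2 then gives the next index $r_{j+1}>u_j$, with $f_{r_{j+1}}\ge\Gamma f_{r_j}$.

For $j\ge1$ and $r_j+n<k\le r_{j+1}$, we have $k\ge u_{j-1}$, and so
$$f_k\ge f_{r_{j+1}}\ge\Gamma^{j+1}f_0\ge\varepsilon_k.$$
Each cycle contains at most $n$ other indices and at most four inexact steps. Since $r_{j+1}>2r_j$, the exceptions have density zero. □

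To match Theorem 2.2 when $B_k$ is small, we must also increase $T_k$ without overshooting.

**Lemma 3.4** *Let $n=2$ and $W_*>0$. From any index $k$ with $W_k\ge W_*$, the iteration can be continued indefinitely by short steps so that*
$$T_i^2\asymp W_i\asymp W_k+i-k\qquad(i\ge k).$$
*The constants depend only on $A$, $\sigma$ and $W_*$.*

*Proof* Put $R_i=p_i^TAp_i/P_i^2$, and call $i$ *good* if $R_i\ge(m+L)/2$. Take $l_i=\eta$ at good indices and $l_i=0$ otherwise, where $\eta\in(0,\sigma]$ is a small constant.

First we show that $W_i$ does not decrease. Suppose $W_i\ge W_*$, and let $z=x_i+p_i/(p_i^TAp_i)$ be the minimizer on the search line. Direct substitution gives
$$W_i=(z^TAz)P_i^2+z^Tp_i.\tag{24}$$
Thus $w=P_i\|Az\|$ satisfies $w^2+w\ge mW_*$, and so $w\ge w_*$ for a constant $w_*>0$. Moreover,
$$\|g_{i+1}-Az\|\le\kappa\eta/P_i\le(\kappa\eta/w_*)\|Az\|.\tag{25}$$
Since $Az\perp p_i$ and $n=2$, the value of $D_i$ for $l_i=0$ is $R_i/(mL)-1/R_i$. At a good index this is at least a positive constant, because $(m+L)/2>\sqrt{mL}$. By (25), we can fix $\eta\le w_*/(2\kappa)$ so small that $D_i\ge c$ also for $l_i=\eta$. Then $g_{i+1}\ne0$, and (22) gives
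$$0\le W_{i+1}-W_i\le1/m,\qquad W_{i+1}-W_i\ge c\ \text{ if $i$ is good}.\tag{26}$$
By induction $W_i\ge W_*$ for all $i\ge k$, and $T_i^2\asymp W_i$ by (21).

Next we show that $p_i$ always turns the same way. The segment from $x_i$ to $z$ consists of the points $z-up_i/(p_i^TAp_i)$, $0\le u\le1$. If the gradient at such a point were parallel to $p_i$, it would equal $-up_i/P_i^2$. Then (24) and the Cauchy–Schwarz inequality would give
$$W_i=(u^2-u)\Big(\frac{p_i^TA^{-1}p_i}{P_i^2}-\frac1{R_i}\Big)\le0,$$
a contradiction. Hence $\det(g_i,p_i)$ and $\det(g_{i+1},p_i)=\det(g_{i+1},p_{i+1})$ have the same nonzero sign. By (20), $\det(p_i,p_{i+1})$ has a fixed sign.

Put $S=|\det(g_{i+1},p_i)|=(T_{i+1}^2-1)^{1/2}$. By (25), $S\ge w_*/2$. The angle from $p_i$ to $p_{i+1}$ is therefore
$$\psi_i=\arctan(1/S)-\arctan(l_i/S)<\pi/2,\qquad\psi_i\asymp W_i^{-1/2}.$$

Finally, consider a block of $M=\lceil K_1\sqrt{W_i}\rceil$ steps starting at $i$. Its total rotation is at least $cM/\sqrt{W_i+M/m}$, which exceeds $2\pi$ if the constant $K_1$ is large. The good directions form two closed arcs of length $\pi/2$, so the block crosses one of them completely. If $\psi$ is the largest turning angle in the block, it contains at least $\lfloor\pi/(2\psi)\rfloor\ge\pi/(4\psi)\ge cM$ good indices. Thus $W_{i+M}\ge W_i+cM$. Summing over consecutive blocks, and using $M\le KW_i$ for the last incomplete one, proves the lower bound. The upper bound follows from (26). □

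**Theorem 3.2** *Let Assumption 2 hold with $n=2$ and $g_0^TAg_0>\sqrt{mL}\,\|g_0\|^2$. There is a constant $K$ such that, for every sequence $\{B_k\}$ as in (6), some run from $x_0$ satisfies (6) and*
$$\sup_{i\ge k}f_i\ge e^{-KN(k)}\quad\text{for all large }k.$$

*Proof* We have $W_0=0$. As $l_0\to0$, $D_0$ tends to $R_0/(mL)-1/R_0>0$. So a small $l_0>0$ gives $W_1>0$. Put $W_*=\min\{W_1,1\}$.

From the index $1$ on, use the steps of Lemma 3.4, with the following interruptions. Fix a large $j_0$. Whenever $j\ge j_0$ and $B_{t_j}^2>t_j$, apply Lemma 3.2 at the index $t_j$, then apply Lemma 3.3 with $B=B_{t_j}$, and then start Lemma 3.4 afresh. Such an interruption respects (6), takes at most $T_{t_j}+3$ steps, and lowers $f$ by at most a constant factor. It ends with $W\asymp B_{t_j}^2\asymp t_{j+1}$.

We check by induction on $j$ that each interruption is possible and ends inside $I_j$. Let $k$ belong to a phase of short steps that began at $k'$. Either $k'=1$, or $k'\in I_{j'}$ and $W_{k'}\asymp t_{j'+1}$ for some $j'$. By Lemma 3.4, $T_k^2\asymp W_{k'}+k-k'$. Hence $T_k^2\ge ck$ and $T_{t_j}^2\asymp t_j$, with constants independent of $j_0$ and $\{B_k\}$. Since $t_j\ge2^j$, a large $j_0$ ensures that $T_{t_j}\ge T_*$ and $T_{t_j}+3<t_j$. It also makes $B_{t_j}>\sqrt{t_j}$ large enough to apply Lemma 3.3 and to end with $W\ge W_*$. This completes the induction.

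For $j\ge j_0$, every step of Lemma 3.4 taken in $I_j$ has $T_k^2\ge ct_{j+1}$. If $I_j$ contains an interruption, this follows from $W_{k'}\asymp t_{j+1}$. Otherwise it follows from $t_{j+1}\le3t_j\le3k$. There are at most $t_{j+1}$ such steps, so for large $j_0$, (21) shows that they lower $f$ by at most a constant factor. Thus $f_{t_{j+1}}\ge cf_{t_j}$ for all $j\ge j_0$. Since $t_{N(k)+1}>k$, the theorem follows. □

**Remark 3.1** The example embeds in every quadratic whose Hessian is not a multiple of the identity. By (7), the worst-case error $\exp(-\Theta(N(k)))$ takes the following forms, where $\log^*$ is the iterated logarithm.

| $B_k$ | Worst case of $\sup_{i\ge k}f_i$ |
|---|---|
| $O(\sqrt k)$, including strong Wolfe | $k^{-\Theta(1)}$ |
| $k^\gamma$, $\gamma>1/2$ | $(\log k)^{-\Theta(1)}$ |
| $2^k$ | $\exp(-\Theta(\log^*k))$ |

By Theorem 2.1(ii), rates slower than polynomial are impossible if $\mu<1$ or if the line search is monotone.

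## 4 Linear convergence rate for $\mu=\mu^*$

Let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\omega(r)\to0$ as $r\to0$. We consider $C^2$ functions that satisfy Assumption 1 and
$$\|\nabla^2f(x)-\nabla^2f(0)\|\le\omega(\|x\|).\tag{27}$$
In this section, any $0<\rho<\sigma$ is allowed.

**Theorem 4.1** *Let Assumption 1 and (27) hold, and let $\mu=\mu^*<1$. If $\int_0^1\omega(r)\,dr/r<\infty$, then every run satisfies (5) and $f_k\le Ke^{-ck}$.*

*Proof* By Lemmas 2.1 and 2.2, it suffices to bound $T_k$. Put
$$V_k=2f_kP_k^2+(1+\sigma)x_k^Tp_k=2Y_k+O(\sqrt{Y_k}),\qquad\omega_k=\omega\big(\sqrt{2C_k/m}\big).$$
We claim that
$$V_{k+1}\le V_k+K\omega_k\quad\text{whenever $T_k$ exceeds a fixed constant.}\tag{28}$$
If $l_k\le0$, then $\xi(l_k)\le\mu/\lambda<1$, and (28) follows from (18).

Suppose $0<l_k\le\sigma$. Then $\xi_k=\xi(l_k)$. Since $\mu=\lambda-(1-\mu)\sigma$, we have $1-\xi_k\ge(1-\mu)(\sigma-l_k)$. Both $x_k$ and $x_{k+1}$ have norm at most $\sqrt{2C_k/m}$, so Taylor's formula and (27) give
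$$2(f_k-f_{k+1})=(1+l_k)a_k+O(\omega_ka_k^2P_k^2),\qquad x_{k+1}^Tg_{k+1}=2f_{k+1}+O(\omega_k\|x_{k+1}\|^2).$$
Let $\tilde V$ be the value that $V_{k+1}$ would have with $\xi_k$ replaced by $1$ in (9). The identities (23) hold for that direction. Together with (12), they give
$$\tilde V-V_k=(\sigma-l_k)\Big(a_kP_k^2-\frac{2(1-l_k)f_{k+1}}{\|g_{k+1}\|^2}\Big)+O(\omega_k)\le\frac{\sigma-l_k}m+K\omega_k.$$
Put $S=\|g_{k+1}\|\,\|v_k\|$. By (12), $S\ge T_k-\kappa-1$. By (9),
$$\tilde V-V_{k+1}=(1-\xi_k)\big[2(1+\xi_k)f_{k+1}\|v_k\|^2+(1+\sigma)x_{k+1}^Tv_k\big]\ge(1-\xi_k)\Big(\frac{S^2}L-\frac{2S}m\Big).$$
For large $T_k$, this is at least $(\sigma-l_k)/m$. This proves (28).

If $T_k$ is at most the constant in (28), then (18) gives $V_{k+1}\le V_*$ for some constant $V_*\ge1$. Hence $U_k=\max\{V_k,V_*\}\asymp T_k^2$ satisfies $U_{k+1}\le U_k+K\omega_k$ for all $k$, and
$$\log U_{k+1}-\log U_k\le K\omega_k/T_k^2.$$
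For each $j\ge0$, the indices with $2^{-j-1}C_0<C_k\le2^{-j}C_0$ form an interval. Applying (11) to its interior shows that $\sum T_k^{-2}\le2+2(\log2)/c_1$ over this interval. Therefore
$$\sum_k\frac{\omega_k}{T_k^2}\le K\sum_{j\ge0}\omega\big(2^{-j/2}\sqrt{2C_0/m}\big)<\infty,$$
and $T_k$ is bounded. □

For the converse we prescribe the iterates first and then fit a function to them, a method that goes back to Powell [13]. Liu *et al.* [14] recently used planar examples with Hessian near the identity to find a smoothness threshold for global convergence of the DFP method.

**Theorem 4.2** *Let $\mu=\mu^*\le1$ and $\int_0^1\omega(r)\,dr/r=\infty$. There are a function $f\in C^2(R^2)$ that satisfies (27) and $\frac12I\preceq\nabla^2f\preceq\frac32I$, and a run on it, such that $f_{k+1}/f_k\to1$. Every step satisfies the monotone strong Wolfe conditions and $\alpha_k\le2$. In particular, the run is admissible for all weights $\zeta_k$.*

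*Proof* We may replace $\omega$ by $\min\{\omega,1/2\}$. Let $\varepsilon>0$ be small in terms of $\sigma$, and put $\eta_k=\varepsilon\,\omega(\sigma\|x_k\|/4)>0$. Start from $x_0=(1,0)^T$, $g_0=(1,\eta_0)^T$ and $p_0=-g_0/\|g_0\|^2$. With $b_k=-x_k^Tp_k$, define
$$a_k=\frac{b_k-\sigma+\eta_k}{P_k^2},\qquad x_{k+1}=x_k+a_kp_k,$$
$$g_{k+1}=x_{k+1}-\eta_k\frac{p_k}{P_k^2},\qquad p_{k+1}=p_k-(1-\sigma)\frac{g_{k+1}}{\|g_{k+1}\|^2}.$$
Then $g_k^Tp_k=-1$ and $g_{k+1}^Tp_k=-\sigma$. So this is the recursion (9) with $l_k=\sigma$ and $\xi_k=\xi(\sigma)=1$.

Let $J_k=|\det(x_k,p_k)|$, and note that $J_0>0$. Resolving each vector along and across $p_k$ gives
$$P_k^2\|x_k\|^2=J_k^2+b_k^2,\quad P_k^2\|x_{k+1}\|^2=J_k^2+(\sigma-\eta_k)^2,\quad P_k^2\|g_{k+1}\|^2=J_k^2+\sigma^2.\tag{29}$$
Consequently,
$$\frac{J_{k+1}}{J_k}=1+\frac{(1-\sigma)\eta_k}{J_k^2+\sigma^2},\qquad\frac{P_{k+1}^2}{P_k^2}=\frac{J_k^2+1}{J_k^2+\sigma^2},\qquad b_{k+1}=1-\eta_k\frac{J_k^2+\sigma}{J_k^2+\sigma^2}.\tag{30}$$
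Thus $P_k\le P_{k+1}\le P_k/\sigma$ and $1-\varepsilon/\sigma\le b_k\le1$. For small $\varepsilon$, we obtain $b_k\ge1/2$, $\|x_{k+1}\|\ge\sigma\|x_k\|/2$, and
$$a_kP_k^2\ge\frac{1-\sigma}2,\qquad\|x_k\|^2-\|x_{k+1}\|^2=(b_k+\sigma-\eta_k)a_k\ge2\sigma a_k.\tag{31}$$

We first find the rate. Put $\Delta_k=\log(\|x_k\|/\|x_{k+1}\|)$. By (29) and (30),
$$\Delta_k\asymp(J_k^2+1)^{-1},\qquad\log(J_{k+1}/J_k)\asymp\eta_k\Delta_k.$$
If $\sum\Delta_k$ were finite, then $J_k$ would be bounded and $\Delta_k\ge c$, which is absurd. Hence $x_k\to0$. Since $\omega$ is nondecreasing,
$$\sum_k\eta_k\Delta_k\ge\varepsilon\int_0^1\omega(\sigma r/4)\frac{dr}r=\infty.$$
Therefore $J_k\to\infty$ and $\Delta_k\to0$.

Next we show that
$$\|x_i-x_k\|\ge\frac{\sigma^2(1-\sigma)}{9P_k}\qquad(i>k).\tag{32}$$
Let $h>k$ be the first index with $\|p_h-p_k\|>P_k/2$, or $h=\infty$ if there is none. If $i\le h$, all steps from $x_k$ to $x_i$ have a positive component along $p_k$. Then $\|x_i-x_k\|\ge a_kP_k$, which gives (32).

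Suppose $i>h$. By (29), $\|p_{j+1}-p_j\|\le1/(\sigma\|x_j\|)$. So (31) gives
$$\|x_j\|-\|x_{j+1}\|\ge\frac{\sigma a_j}{\|x_j\|}\ge\frac{\sigma^2(1-\sigma)}{2P_j^2}\|p_{j+1}-p_j\|.$$
Sum over $k\le j<h$, where $P_j\le3P_k/2$, and use $\|x_i\|\le\|x_h\|$. This proves (32).

Finally we construct $f$. Let $\gamma=\sigma^2(1-\sigma)/20$, and let $\phi$ be a smooth function supported in the unit disc with $\phi(0)=1$. Define
$$f(x)=\frac12\|x\|^2+\sum_{k\ge0}(g_k-x_k)^T(x-x_k)\,\phi\Big(\frac{P_k(x-x_k)}\gamma\Big).$$
By (32), the terms of the sum have disjoint supports. Since $P_k\|x_k\|\ge b_k\ge1/2$, the $k$th support lies in the region $\|x\|\ge\|x_k\|/2$.

The Hessian of the $k$th term has norm at most $KP_k\|g_k-x_k\|\le K\eta_{\max\{k-1,0\}}$, where $K$ depends only on $\sigma$ and $\phi$. On the support of that term, this is at most $K\varepsilon\,\omega(\|x\|)\le\omega(\|x\|)$ for small $\varepsilon$. The $C^2$ norms of the terms tend to zero, so the series converges in $C^2$. Hence $f\in C^2$, $f(0)=0$, $g(0)=0$ and $\nabla^2f(0)=I$. Condition (27) and the stated Hessian bounds follow.

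By construction, $\nabla f(x_k)=g_k$ and $f_k=\|x_k\|^2/2$. By (31), $f_k-f_{k+1}\ge\sigma a_k>\rho a_k$. As $l_k=\sigma$, the monotone strong Wolfe conditions hold. By (10), $|g_k^Td_k|\ge\|g_k\|^2$, so (12) with $m=1/2$ gives $\alpha_k\le2/T_k^2\le2$. Lastly, $f_{k+1}/f_k=e^{-2\Delta_k}\to1$. □

When $\sigma<\lambda/(1+\mu)$, this run meets every stated hypothesis of [5, Theorem 3.1] and does not converge linearly.

## References

1. Lu, YL, Li, WY, Zhang, CM, Yang, YT: A class new conjugate hybrid gradient method for unconstrained optimization. J. Inf. Comput. Sci. **12**(5), 1941-1949 (2015)
2. Dai, YH, Yuan, Y: A nonlinear conjugate gradient method with a strong global convergence property. SIAM J. Optim. **10**, 177-182 (1999)
3. Grippo, L, Lampariello, F, Lucidi, S: A nonmonotone line search technique for Newton's method. SIAM J. Numer. Anal. **23**, 707-716 (1986)
4. Zhang, H, Hager, WW: A nonmonotone line search technique and its application to unconstrained optimization. SIAM J. Optim. **14**, 1043-1056 (2004)
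5. Li, W, Yang, Y: A nonmonotone hybrid conjugate gradient method for unconstrained optimization. J. Inequal. Appl. **2015**, 124 (2015)
6. Qian, Y, Tao, T, Pan, S, Qi, H: Convergence of ZH-type nonmonotone descent method for Kurdyka-Łojasiewicz optimization problems. arXiv:2406.05740 (2024)
7. Crowder, HP, Wolfe, P: Linear convergence of the conjugate gradient method. IBM J. Res. Dev. **16**, 431-433 (1972)
8. Powell, MJD: Some convergence properties of the conjugate gradient method. Math. Program. **11**, 42-49 (1976)
9. Powell, MJD: Restart procedures for the conjugate gradient method. Math. Program. **12**, 241-254 (1977)
10. Dai, YH, Yuan, Y: An efficient hybrid conjugate gradient method for unconstrained optimization. Ann. Oper. Res. **103**, 33-47 (2001)
11. Das Gupta, S, Freund, RM, Sun, XA, Taylor, A: Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses. arXiv:2301.01530 (2023)
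12. Hestenes, MR, Stiefel, E: Methods of conjugate gradients for solving linear systems. J. Res. Natl. Bur. Stand. **49**, 409-436 (1952)
13. Powell, MJD: Nonconvex minimization calculations and the conjugate gradient method. In: Numerical Analysis. Lecture Notes in Mathematics, vol. 1066, pp. 122-141. Springer, Berlin (1984)
14. Liu, B, Wang, Z, Wen, Z, Yuan, Y, Zhang, L: On the nonconvergence of the DFP method. arXiv:2608.21708 (2026)
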